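# The Pareto Frontier of Bi-Level Fairness in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Fairness, introduced by Pokhriyal et al., asks a bandit algorithm to give each group of arms a minimum exposure and to pull the arms of a group in proportion to merit. The remaining exposure should go to the best group. We ask whether the regret from choosing the wrong group and the unfairness within groups can be minimized together. In general they cannot. For every Lipschitz merit function and all group sizes, we determine the minimax trade-off up to logarithmic factors, in the worst case over the exposure requirements. With $m$ groups, $n$ arms and $T$ rounds, group regret $\tilde O(\sqrt{mT})$ and fairness regret $\tilde O(\sqrt{nT})$ are jointly attainable if and only if the merit function has $3/2$ derivatives, up to logarithms. The clipped merit $\max\{\gamma,\mu\}$ fails this test. With two groups of $T^{1/3}$ arms, the separate optima for this merit have orders $\sqrt T$ and $T^{2/3}$. Attaining the first forces nearly linear fairness regret, and attaining the second forces group regret $\tilde\Omega(T^{2/3})$.

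## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls arms whose reward distributions are unknown. When the arms are workers, sellers or borrowers, a pull is also an opportunity, and the learner must share these opportunities fairly. Two common requirements are a minimum share of the pulls [2] and a share proportional to merit [3].

Pokhriyal, Jain, Ghalme, Dhamal and Gujar [1] combine the two in Bi-Level Fairness. Each group is owed a minimum share, and a group's pulls are divided among its arms by merit. The value of a group is thus a merit-weighted average of its means. Their algorithm, BF-UCB, meets the minimum shares at all times, and they report bounds of order $\sqrt{nT}$, up to logarithms, on its reward regret and fairness regret. They give no lower bound. This leaves open whether learning at one level has to be paid for at the other.

With known means the two levels do not conflict. With unknown means they call for different data. Meritocracy spreads a group's pulls over all its arms, so that each mean is known only to a resolution of about $h=\sqrt{n/T}$. Averaging over many arms removes noise, but it does not reveal how the means are arranged on scales below $h$. If the merit function is rough, the group's value depends on that arrangement. The learner must then examine a few arms far more closely than their merit warrants, or risk favoring the wrong group.

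This paper quantifies the conflict. The upper bound uses a multilevel estimator whose coarse levels are fed by fair pulls, so that only its fine levels cost fairness. The main step of the lower bound shows that, on suitable instances, the information any adaptive policy gains about a group's value is bounded in terms of its fairness regret in that group.

#### Contributions

1. We give an explicit formula for the least group regret attainable with fairness regret $F$, for every $F\ge C_0\sqrt{nT}$ (Theorems 4 and 7). It is tight up to logarithms for every merit function in the worst case over the minimum shares. For regular merit functions it is tight for each choice of shares.
2. We propose Audit-BF, which attains the formula while meeting the minimum shares in every round.
3. We characterize the merit functions for which both levels can be optimal together. The threshold is smoothness $3/2$ (Theorem 8).
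4. We show that a single kink in the merit function can make optimal group selection cost fairness regret $T/\mathrm{polylog}\,T$ (Section 6).

## 2 Related Work

Joseph et al. [4] began the study of meritocratic fairness in bandits. Patil et al. [2] enforce minimum shares at all times. Wang et al. [3] introduced merit-proportional exposure and the fairness regret used here, with an $\tilde O(\sqrt{nT})$ bound. Recent work extends merit-proportional exposure to combinatorial feedback [5] and gives a minimax price of fairness for another notion [6]. The closest work is [1], whose model we adopt. We know of no earlier lower bound relating its two levels.

Grouped bandits seek the group with the best minimum [7] or quantile [8]. Wang et al. [9] estimate functionals of a population of arm means and separate online from offline sampling. Estimating a group's value is also a nested expectation problem. For these, multilevel Monte Carlo is the standard tool [10, 11], and adaptive lower bounds are known; see Lee and Valiant [12], Nguyen [13] and the references there. These works charge for every sample. Our fairness regret charges only for departures from an allocation that depends on the unknown means.

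We borrow several techniques. Moment-matching priors and unbiased estimates of polynomial approximations come from Lepski, Nemirovski and Spokoiny [14] and Cai and Low [15]. The telescoping estimator follows [10], and phased elimination follows [16]. Lemma 6 is a form of Marchaud's inequality [17], with the dependence on the degree made explicit.

## 3 Model and Preliminaries

There are $n$ arms, partitioned into $m\ge2$ groups numbered so that their sizes satisfy $k_1\ge\dots\ge k_m$. The horizon $T\ge n$ is known, and $\ell=1+\ln T$. Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with unknown mean $\mu_i$. All means lie in a known closed interval $J\subset(0,1)$ of length $\lambda>0$.

In round $t$, a policy uses the history and its private randomness to choose a group $g_t$ and a distribution $\pi^t$ on that group. An arm $I_t\sim\pi^t$ is then pulled. Let $N_{g,t}$ count the pulls of group $g$ in the first $t$ rounds.

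### 3.1 Group Exposure Fairness

Fix $\kappa\in(0,1)$. The minimum shares satisfy $\beta_g\in(0,1/m]$ and $\sum_g\beta_g\le1-\kappa$. Write $b_g=\lfloor\beta_gT\rfloor$ and $\beta_{\max}=\max_g\beta_g$.

**Definition 1.** A policy is *admissible* if, almost surely, $N_{g,t}\ge\lfloor\beta_gt\rfloor$ for all $g$ and all $t\le T$.

This is the guarantee that [1] states for BF-UCB.

### 3.2 Meritocratic Fairness within Groups

The known merit function $f$ satisfies the two assumptions of [1].

**Assumption 1.** $f$ is $L$-Lipschitz on $J$.

**Assumption 2.** $0<\gamma_1\le f\le\gamma_2$ on $J$. We write $\rho=\gamma_2/\gamma_1$.

The fair distribution, value and gap of group $g$ are

$$\pi_g^*(i)=\frac{f(\mu_i)}{\sum_{i'\in g}f(\mu_{i'})},\qquad R_g=\sum_{i\in g}\pi^*_g(i)\mu_i,\qquad \Delta_g=\max_{g'}R_{g'}-R_g .$$

Positive constants $c,C$ depend only on $f,J,\kappa$ and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\ell$.

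### 3.3 The Bi-Level Frontier

**Definition 2.** The *group regret* and the *fairness regret* are

$$\mathrm{GR}=\sum_g(\mathbb E N_{g,T}-b_g)\Delta_g,\qquad \mathrm{FR}=\mathbb E\sum_{t\le T}\|\pi^t-\pi^*_{g_t}\|_1 .$$

We write $\mathrm{FR}_g$ for the part of FR incurred in group $g$.

GR is the first term in the regret decomposition of [1], and FR is the quantity behind its meritocratic guarantee. The second term of that decomposition is at most FR in absolute value. That term is signed, and unfairly favoring strong arms makes it negative. We therefore measure the second level by FR.

**Definition 3.** The *frontier* $G^*_\beta(F)$ is the infimum of the worst-case GR over admissible policies that have $\mathrm{FR}\le F$ on every instance.

We measure the roughness of $f$ at scale $h$ by

$$A_d(h)=\sup_{I\subset J,\ |I|\le h}\ \inf_{\deg P\le d}\|f-P\|_I,\qquad A(h)=A_2(h),$$

where $I$ ranges over closed intervals and $\|\cdot\|_I$ is the supremum norm on $I$. Note that $A_d(h)\le Lh$. The frontier will be described by

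$$\Phi(F)=\sqrt{mT}+\max_{g\le m}\ \sup_{0<h\le1}A(h)W_g(h),\qquad W_g(h)=\min\Big\{T,\frac{gk_g}{h^2}\Big\}\min\Big\{1,\frac1h\sqrt{\frac gF}\Big\}.\tag{1}$$

The first factor of $W_g$ is the time that fair play needs to resolve scale $h$ in $g$ groups of size $k_g$. The second is the sampling error from closely examining $Fh^2/g$ arms in each of them.

Throughout, $F\ge\sqrt{nT}$. Since $gk_g\le n\le\min\{F,T\}$, for every $M\ge1$ we have

$$W_g(h)\le M^3W_g(Mh),\qquad h^3W_g(h)\le gk_g\sqrt{g/F}\le\sqrt{mT}.\tag{2}$$

Scales $h\le1/T$ contribute at most $L$ to the supremum in (1).

We use Markov's polynomial inequality [17, Ch. 4]: if $\deg P\le d$, then $\|P'\|_I\le 2d^2\|P\|_I/|I|$.

## 4 Audit-BF: Proposed Algorithm

Audit-BF takes the fairness budget $F$ as input. It uses sufficiently large constants $C_1,\dots,C_4\ge1$, fixed in this order. Set

$$B_g=\frac{F}{C_2\,g\,\ell^5},\qquad \Psi=2\sqrt{C_2}\,\ell^3\,\Phi(F),\qquad w(\varepsilon)=C_4\sqrt\ell\,\varepsilon .$$

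There are two kinds of rounds.

- A *merit round* in group $g$ pulls $i\in g$ with probability proportional to $f(\hat\mu_i)$. Here $\hat\mu_i$ is the average reward of $i$ in earlier merit rounds, projected onto $J$. It is the midpoint of $J$ if there is no such reward.
- An *audit round* pulls one designated arm.

### Group Selection Strategy

The algorithm first serves the guaranteed pulls in order of urgency. It then eliminates groups in phases, and it stops whenever round $T$ ends.

**Algorithm 1: Audit-BF**

1. Give each pair $(g,u)$ with $1\le u\le b_g$ the deadline $\lceil u/\beta_g\rceil$. In order of deadline, play one merit round in $g$ for each pair.
2. Make all groups active. For $\varepsilon=\frac12,\frac14,\dots$, while $\varepsilon T\ge\Psi$:
   - compute $\hat R_g=\mathrm{Estimate}(g,\varepsilon)$ for each active $g$;
   - deactivate each group whose estimate is more than $2w(\varepsilon)$ below the largest.
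3. Spend the remaining time on merit rounds in any active group.

### Arm within Group Selection Strategy

The value $R_g$ is the ratio of the group averages of $\mu_if(\mu_i)$ and $f(\mu_i)$. We estimate both averages scale by scale.

Let $h_j=2^{-j}$ and $s_j=\lceil C_1\ell/h_j^2\rceil$. For $y\in J$, let $P_{j,y}$ be the quadratic that interpolates $f$ at the endpoints and midpoint of $J\cap[y-h_j/2,\,y+h_j/2]$. This interpolation has operator norm $5/4$, so $P_{j,y}$ is within $3A(h_j)$ of $f$ on that interval.

A *level-$j$ probe* proceeds as follows.

1. Draw an arm uniformly from $g$, and read five unused batches of its rewards, of sizes $s_j,s_{j-1},s_j,s_j,s_j$.
2. Let $y,y'$ be the first two batch means, projected onto $J$. Let $Y_1,Y_2,Y_3$ be the other three.
3. Set $D=P_{j,y}-P_{j-1,y'}$. For $j=0$, omit the second batch and set $D=P_{0,y}$.
4. For each of the polynomials $D(x)$ and $xD(x)$, written as $\sum_{v=0}^3q_v(x-y)^v$, output $\sum_{v=0}^3q_v\prod_{u=1}^v(Y_u-y)$.

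For accuracy $\varepsilon$, let $j_\varepsilon$ be the least $j\ge0$ with $A(h_j)\le\varepsilon$. Put $a_0=1$ and $a_j=A(h_{j-1})$ for $1\le j\le j_\varepsilon$, and define

$$M_j=\lceil a_j^2/\varepsilon^2\rceil,\qquad \Lambda_j=a_j^2/(\varepsilon h_j)^2 .$$

Level $j$ is *audited* if $\Lambda_j\le B_g$.

**Subroutine 2: Estimate$(g,\varepsilon)$**

1. Play $\lceil C_3\ell^3\Psi/(g\varepsilon)\rceil$ merit rounds in $g$ and store their rewards.
2. Perform $V=\lceil C_1\ell\rceil$ runs. A run averages $M_j$ level-$j$ probes for each $j\le j_\varepsilon$ and adds these averages. Audited levels get their rewards from audit rounds. The other levels read stored rewards. If the store runs out, return $0$.
3. Let $(\hat Z_0,\hat Z_1)$ be the coordinatewise median of the runs. Return $\hat Z_1/\max\{\hat Z_0,\gamma_1\}$.

In every phase, $\varepsilon\ge\Psi/T\ge T^{-1/2}$. Hence there are at most $C\ell$ phases and at most $C\ell$ levels. Moreover $\varepsilon\le a_j\le Ch_j$ and $\Psi^2\ge mT$, which give

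$$\text{level } j \text{ reads at most } C\ell^2\Lambda_j \text{ rewards per call},\qquad \Lambda_j\le \frac C{\varepsilon^{2}}\le\frac{C\Psi}{g\varepsilon}.\tag{3}$$

None of these constants depends on $C_2$ or $C_3$.

## 5 Theoretical Results

We prove four results.

1. *Fairness guarantees:* Audit-BF is admissible and respects its budget.
2. *Regret bound:* its group regret is $\tilde O(\Phi(F))$.
3. *Lower bound:* no policy improves on this by more than logarithmic factors.
4. *Threshold:* the two levels are compatible exactly from smoothness $3/2$ upward.

### 5.1 Bi-Level Fairness Guarantees of Audit-BF

**Theorem 1.** There is a constant $C_0\ge1$ such that, for $F\ge C_0\sqrt{nT}$, Audit-BF is admissible and has $\mathrm{FR}\le F$.

*Proof.* Exactly $\lfloor\beta_gt\rfloor$ pairs of group $g$ have deadline at most $t$. There are at most $t$ such pairs in all, so they are served by round $t$. This proves admissibility.

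By (3), the number of audit rounds is at most $C\ell^4\sum_gB_g\le CF/C_2\le F/4$. They contribute at most $F/2$ to FR.

In a merit round, as in [3],

$$\|\pi^t-\pi_g^*\|_1\le\frac{2\sum_{i\in g}|f(\hat\mu_i)-f(\mu_i)|}{\sum_{i\in g}f(\hat\mu_i)}\le\frac{2L}{\gamma_1}\sum_{i\in g}\pi^t(i)|\hat\mu_i-\mu_i| .$$

It remains to bound the expected sum of $|\hat\mu_{I_t}-\mu_{I_t}|$ over merit rounds. Let $\xi_{i,u}\le 1$ be the absolute error of $\hat\mu_i$ after $u$ merit rewards. For $u\ge1$, we have $\mathbb E\xi_{i,u}\le u^{-1/2}$ and $\mathbb E\xi_{i,u}^4\le Cu^{-2}$.

The sum has at most $T$ terms and contains each $\xi_{i,u}$ at most once. Let $\eta=\sqrt{n/T}$. Since $\xi\le\eta+\xi^4/\eta^3$, the expected sum is at most

$$\sum_i\sum_{u\le T/n}\mathbb E\xi_{i,u}+T\eta+\eta^{-3}\sum_i\sum_{u>T/n}\mathbb E\xi_{i,u}^4\le C\sqrt{nT}.$$

So merit rounds contribute at most $F/2$ when $C_0$ is large. ∎

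The next result, proved in Appendix A.4, explains the range of $F$.

**Proposition 2.** If $f$ is not constant, every admissible policy has $\mathrm{FR}\ge c\sum_{g:\,k_g\ge2}\min\{b_g,\sqrt{k_gb_g}\}$ on some instance.

For equal groups of at least two arms, shares of order $1/m$ and $T\ge Cn$, this is $c\sqrt{nT}$. In that case our range covers every feasible order of $F$.

### 5.2 Regret of Audit-BF

Every level that is too expensive to audit turns out to be coarse enough for merit rounds to supply it. This gives the following lemma, proved in Appendix A.1.

**Lemma 3.** Given any preceding history, a call of Estimate$(g,\varepsilon)$ in Algorithm 1, if run to completion, satisfies $|\hat R_g-R_g|\le w(\varepsilon)$ with probability at least $1-T^{-3}$.

**Theorem 4.** For all shares $\beta$ and all $F\ge C_0\sqrt{nT}$, Audit-BF has $\mathrm{GR}\le C\ell^9\Phi(F)$. Hence $G_\beta^*(F)\le C\ell^9\Phi(F)$.

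*Proof.* Step 1 gives group $g$ exactly $b_g$ pulls, so GR is the expected sum of $\Delta_{g_t}$ over Steps 2 and 3. There are at most $T^2$ calls. The event that some call fails therefore contributes at most $1$.

Suppose that no call fails. Then a best group stays active, and each survivor of phase $\varepsilon$ has gap at most $4w(\varepsilon)$. A group that enters phase $\varepsilon$ thus has gap at most $8w(\varepsilon)$; this also holds in the first phase, where $8w(\varepsilon)\ge1$. By (3), its call lasts at most $C\ell^3\Psi/(g\varepsilon)$ rounds and so costs at most $C\ell^{7/2}\Psi/g$. Summing over groups and phases gives $C\ell^{11/2}\Psi$.

The last phase has $\varepsilon<2\Psi/T$, so Step 3 costs at most $C\sqrt\ell\,\Psi$. If there is no phase, then $\mathrm{GR}\le T<2\Psi$. Substituting the value of $\Psi$ completes the proof. ∎

### 5.3 Matching Lower Bound

The next lemma shows that roughness at a single scale already forces the trade-off. Its proof, in Appendix A.2, uses two kinds of arms that cannot be told apart in fewer than about $h^{-2}$ pulls. The value of a group depends on the proportion of each kind. Every arm examined long enough to reveal its kind is charged to the fairness regret.

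**Lemma 5.** There is a degree $2\le d(T)\le C\ell$ with the following property. Suppose that an admissible policy has $\mathrm{GR}\le G$ and $\mathrm{FR}\le F$ on all Bernoulli instances. Then:

1. $G\ge c\sqrt{mT}$.
2. If $u\le m$, $h\in(0,1]$ and $\beta_{\max}Th^2\le k_u$, then $A_{d(T)}(h)W_u(h)\le C\sqrt\ell\,G$.

The lemma involves polynomials of logarithmic degree, whereas the algorithm uses quadratics. The following inequality, proved in Appendix A.3, connects the two.

**Lemma 6.** For $d\ge2$ and $h\in(0,1]$,

$$A(h)\le Cd^6\Big(h^3+\sum_{j\ge0:\ 2^jh\le1}8^{-j}A_d(2^jh)\Big).$$

Call $f$ *regular* if $A(Mh)\le CM^2A(h)$ whenever $M\ge1$ and $Mh\le1$. This holds, for example, if $A(h)\asymp h^\alpha$ with $1\le\alpha\le2$.

**Theorem 7 (Frontier Theorem).** Let $F\ge C_0\sqrt{nT}$.

1. For every merit function, $\sup_\beta G^*_\beta(F)=\tilde\Theta(\Phi(F))$.
2. For a regular merit function, $G^*_\beta(F)=\tilde\Theta(\Phi(F))$ for every $\beta$.

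*Proof.* Theorem 4 gives the upper bounds. For the lower bounds, take a policy as in Lemma 5 and put $d=d(T)$. By Lemma 5(1), it suffices to show that $A(h)W_u(h)=\tilde O(G)$ for all $u$ and all $h\ge1/T$.

*Part 1.* Choose shares with $\beta_{\max}T\le k_m$, so that Lemma 5(2) applies at every scale. Multiply Lemma 6 by $W_u(h)$ and use (2). The sum has at most $C\ell$ terms, so

$$A(h)W_u(h)\le Cd^6\Big(\sqrt{mT}+\sum_jA_d(2^jh)W_u(2^jh)\Big)\le C\ell^{8}G .$$

*Part 2.* Let $\bar h=\sqrt{uk_u/T}\le1$. For $h\ge\bar h$ we have $W_u(h)\le(\bar h/h)^2W_u(\bar h)$. Regularity then gives $A(h)W_u(h)\le CA(\bar h)W_u(\bar h)$. We may therefore assume $h\le\bar h$. In that case $\beta_{\max}Th^2\le uk_u/m\le k_u$, and Lemma 5(2) applies.

Apply Lemma 6 at $h'=2^{-v}h$. For $j\le v$, use $A_d(2^jh')\le A_d(h)$. For $j>v$, use $A_d(2^jh')\le A(2^jh')\le C4^jA(h')$. This gives

$$A(h')\le Cd^6\big(h^3+A_d(h)+2^{-v}A(h')\big).$$

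Choose $2^v\asymp d^6$ large enough to absorb the last term into the left side. Regularity now gives

$$A(h)\le C4^vA(h')\le Cd^{18}\big(h^3+A_d(h)\big).$$

Multiply by $W_u(h)$ and use (2) and Lemma 5. ∎

### 5.4 The Threshold for Simultaneous Optimality

The following characterization needs no regularity assumption.

**Theorem 8.** For a merit function $f$, the following are equivalent.

1. For all group sizes, shares and horizons, some admissible policy has $\mathrm{GR}=\tilde O(\sqrt{mT})$ and $\mathrm{FR}=O(\sqrt{nT})$ on every instance.
2. There is a fixed pair of shares such that, for two equal groups of any size and any horizon, some admissible policy has $\mathrm{GR}=\tilde O(\sqrt T)$ and $\mathrm{FR}=\tilde O(\sqrt{nT})$ on every instance.
3. For some $C$, we have $A(h)\le Ch^{3/2}\ln^C(e/h)$ for all $h\in(0,1]$.
4. $f$ is differentiable on $J$ and, for some $C$, $|f'(x)-f'(y)|\le C|x-y|^{1/2}\ln^C(e/|x-y|)$ for all $x\ne y$.

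*Proof.* Statement 1 implies Statement 2. The equivalence of Statements 3 and 4 is classical, and Appendix A.5 gives a short proof.

*Statement 3 implies Statement 1.* Take $F=C_0\sqrt{nT}$. Since $\min\{T,n/h^2\}\le T^{3/4}(n/h^2)^{1/4}$,

$$h^{3/2}W_g(h)\le T^{3/4}n^{1/4}\sqrt{m/F}\le\sqrt{mT}.$$

Hence $\Phi(F)=\tilde O(\sqrt{mT})$. Apply Theorems 1 and 4.

*Statement 2 implies Statement 3.* Given $h'\in(0,1]$, take groups of size $k=\lceil1/h'\rceil$ and $T=\lfloor2k/h'^2\rfloor$. Then $T\ge n$, $T\asymp h'^{-3}$ and $\beta_{\max}Th'^2\le k$. The policy satisfies the hypothesis of Lemma 5 with $G=\tilde O(\sqrt T)$ and $F=\tilde O(h'^{-2})$. For this $F$ we have $W_1(h')=\tilde\Omega(T)$. Therefore

$$A_{d(T)}(h')\le Ch'^{3/2}\ln^C(e/h'),\qquad d(T)\le C\ln(e/h').$$

Now fix $h$ and put $d=\lceil C\ln(e/h)\rceil$. Raising the degree only lowers the error, so the same bound holds for $A_d(h')$ whenever $h\le h'\le1$. Insert it into Lemma 6. The series $\sum_j8^{-j}2^{3j/2}$ converges, and Statement 3 follows. ∎

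## 6 Examples

Consider $m$ groups of equal size $k$ and arbitrary shares. The maximum in (1) is then attained at $g=m$.

**Smooth merit.** For $f(\mu)=\mu$ or $f(\mu)=e^{c\mu}$, Statement 4 of Theorem 8 holds, and the two levels do not conflict.

**Power singularities.** Let $f(\mu)=\gamma+(\mu-\gamma)_+^\alpha$, with $\gamma$ in the interior of $J$ and $1\le\alpha\le2$. Then $A(h)\asymp h^\alpha$: Taylor's theorem gives the upper bound, and rescaling an interval centered at $\gamma$ gives the lower bound. The function $h^\alpha W_m(h)$ is largest at $h=\sqrt{n/T}$. Theorem 7 yields

$$G_\beta^*(F)=\tilde\Theta\Big(\sqrt{mT}+T\,(n/T)^{\alpha/2}\min\big\{1,\sqrt{T/(kF)}\big\}\Big).$$

At $F=C_0\sqrt{nT}$ and $\alpha\le3/2$, the hardest group size is $k\asymp(T/m)^{1/3}$. The group regret there is $\tilde\Theta(m^{\alpha/3}T^{1-\alpha/3})$.

**Clipped merit.** The case $\alpha=1$ is $f(\mu)=\max\{\gamma,\mu\}$, the linear merit with a guaranteed minimum. Its frontier is

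$$G_\beta^*(F)=\tilde\Theta\Big(\sqrt{mT}+\min\big\{\sqrt{nT},\ T\sqrt{m/F}\big\}\Big).$$

Take two groups of $\lceil T^{1/3}\rceil$ arms with the shares $(0.4,0.4)$ used in [1]. Up to logarithms, the frontier passes through the following points.

| Fairness regret | Least possible group regret |
|---|---|
| $T^{2/3}$ (optimal) | $T^{2/3}$ |
| $T^{5/6}$ | $T^{7/12}$ |
| $T$ | $T^{1/2}$ (optimal) |

Every policy has $\mathrm{FR}\le2T$. A policy that selects groups at the optimal rate is therefore, in the worst case and up to logarithms, as unfair within groups as a policy can be.

## 7 Conclusion

The two levels of Bi-Level Fairness compete for data. Formula (1) measures this competition through the local quadratic approximation error of the merit function, and the competition disappears, up to logarithms, exactly at smoothness $3/2$. The results are minimax, assume a known horizon, and do not optimize logarithmic factors. For irregular merit functions we determine the threshold for each fixed pair of shares, but the full frontier only in the worst case over shares. Small shares or very unequal groups may also permit budgets below $\sqrt{nT}$, which we do not treat.

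## Appendix A: Missing Proofs

### A.1 Accuracy of the Estimator (Lemma 3)

For this call, give each arm two independent infinite reward sequences, one for merit rounds and one for audit rounds. At first, let probes read the merit sequence even beyond its observed part. The probes read disjoint segments whose positions depend only on their own choices of arms, so they are independent. We show afterward that the observed part suffices.

**Bias and variance.** In a level-$j$ probe of arm $i$, replace $y$ by $\mu_i$ if $|y-\mu_i|>h_j/4$. Likewise, replace $y'$ by $\mu_i$ if $|y'-\mu_i|>h_{j-1}/4$. By Hoeffding's inequality, each replacement has probability at most $2e^{-C_1\ell/8}$. There are $O(V\ell T)$ probes. For large $C_1$, some replacement occurs with probability at most $T^{-3}/3$, so we may analyze the modified probes.

Given $i,y,y'$, the two outputs have means $D(\mu_i)$ and $\mu_iD(\mu_i)$. Given $i$, the modified $y'$ at level $j$ has the same law as the modified $y$ at level $j-1$. The expectations therefore telescope, and a run has mean

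$$\frac1{k_g}\sum_{i\in g}(1,\mu_i)\,\mathbb E P_{j_\varepsilon,y}(\mu_i).$$

In each coordinate, this is within $3A(h_{j_\varepsilon})\le3\varepsilon$ of

$$(Z_0,Z_1)=\frac1{k_g}\sum_{i\in g}(1,\mu_i)f(\mu_i).$$

The interval $K=J\cap[\mu_i-h_j/4,\mu_i+h_j/4]$ contains $y$, has length at least $\lambda h_j/4$, and lies in both interpolation intervals. Hence $\|D\|_K\le Ca_j$, and Markov's polynomial inequality gives $|q_v|\le Ca_jh_j^{-v}$ for both polynomials. The factors $Y_u-y$ are conditionally independent, with second moments at most $2h_j^2$. Each output thus has second moment at most $Ca_j^2$.

Each coordinate of a run therefore has variance at most $C\sum_ja_j^2/M_j\le C\ell\varepsilon^2$. By Chebyshev's inequality, it is within $C\sqrt\ell\,\varepsilon$ of its target with probability at least $3/4$. Both medians have this accuracy except with probability $2e^{-V/8}\le T^{-3}/3$. Since $R_g=Z_1/Z_0\le1$ and $Z_0\ge\gamma_1$, the returned ratio is then within $w(\varepsilon)$ of $R_g$.

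**Unaudited levels are coarse.** We claim that each unaudited level satisfies

$$k_g/h_j^2\le4\Psi/(g\varepsilon).\tag{4}$$

If $j=0$, then $\varepsilon<B_g^{-1/2}$, and (2) gives $gk_g\varepsilon\le\sqrt{C_2}\,\ell^{5/2}\sqrt{mT}\le\Psi$.

If $j\ge1$, put $h=2h_j$. The inequalities $a_j>\varepsilon$ and $\Lambda_j>B_g$ say that

$$\varepsilon<A(h)\min\{1,2/(h\sqrt{B_g})\}.$$

Consequently,

$$\varepsilon\min\{T,gk_g/h^2\}<2\sqrt{C_2}\,\ell^{5/2}A(h)W_g(h)\le\Psi\le\varepsilon T .$$

The minimum must equal its second argument, and (4) follows.

**The store suffices.** Suppose that some level is unaudited. The number of level-$j$ probes that choose a given arm is $\mathrm{Bin}(VM_j,1/k_g)$. By Chernoff's bound, all these numbers are at most $6VM_j/k_g+C\ell$, except with probability $T^{-3}/6$. By (3) and (4), the number of stored rewards needed from any one arm is then at most

$$\frac{C\ell^2}{k_g}\sum_{j\text{ unaudited}}\Big(\Lambda_j+\frac{k_g}{h_j^2}\Big)\le\frac{C\ell^3\Psi}{gk_g\varepsilon}.$$

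Each merit round pulls each arm of $g$ with conditional probability at least $1/(\rho k_g)$. By (4), $\Psi/(gk_g\varepsilon)\ge1/4$. For large $C_3$, Chernoff's bound shows that every arm receives at least $C_3\ell^3\Psi/(2\rho gk_g\varepsilon)$ pulls, except with probability $T^{-3}/6$. This exceeds the demand. The failure probabilities add up to at most $T^{-3}$. ∎

### A.2 The Trade-off at One Scale (Lemma 5)

Let $X_g=N_{g,T}-b_g$. Then $\sum_gX_g=S$ is a fixed number with $\kappa T\le S\le T$. Admissibility is used only through $\mathbb EX_g\ge0$, so the lemma also covers shares guaranteed only in expectation.

**Part 1.** Give every arm the mean at the midpoint of $J$. Some group $g$ has $\mathbb EX_g\le S/m$, and hence $\mathbb EN_{g,T}\le2T/m$. Raise all means in $g$ by $\Delta=c\sqrt{m/T}$. The divergence between the two experiments is at most $C\Delta^2T/m$, so their total variation distance is at most $\kappa/4$ for small $c$. In the new instance,

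$$\mathbb EX_g\le S/2+\kappa T/4\le3S/4.$$

Thus $G\ge\Delta S/4\ge c\sqrt{mT}$.

**Part 2.** Since $W_m\le3W_{m-1}$ and $k_m\le k_{m-1}$, we may assume $u<m$. Let $d=d(T)=2d_0$, where $d_0=\lceil C\ell\rceil$ with a large constant depending on $J$. Put

$$p=\frac\kappa{16}\min\Big\{1,\frac1h\sqrt{\frac uF}\Big\}.$$

Let $T_0$ and $C_*\ge L$ be large constants. In each of the following cases, $A_d(h)W_u(h)\le C\sqrt{\ell mT}$, and Part 1 finishes the proof:

- $T\le T_0$ or $A_d(h)\le1/T$;
- $h>\lambda/(12\rho)$, by (2);
- $pA_d(h)\le C_*h\sqrt{\ell/k_u}$, because $h\min\{T,uk_u/h^2\}\le\sqrt{uk_uT}$.

Assume that none of these holds. In particular, $k_u\ge2$.

**Step 1: Two kinds of arms.** For an interval $I$, let $\delta_q$ be the distance on $I$ from $f$ to the polynomials of degree at most $q$. Choose $I\subset J$ with $|I|\le h$ and $\delta_d\ge A_d(h)/2$, and call its center $x_0$.

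Some $q\in(d_0,2d_0]$ has $\delta_{q-1}\le2\delta_q$, since otherwise $\delta_d\le2^{-d_0}\gamma_2<1/(2T)$. Fix this $q$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $I$ with $|\sigma|(I)=1$ that annihilates polynomials of degree at most $q$ and has $\int f\,d\sigma=\delta_q$. Since $\sigma(I)=0$, we can write $\sigma=(\nu_+-\nu_-)/2$ with probability measures $\nu_\pm$. Subtracting from $f$ its best approximation of degree $q-1$ gives

$$\Big|\int(x-x_0)f(x)\,d\sigma\Big|\le\frac h2\delta_{q-1}\le h\delta_q .$$

Let $z$ be an endpoint of $J$ with $|z-x_0|\ge\lambda/2$, and let $\bar\nu=(\nu_++\nu_-)/2$. Define

$$r=\frac{zf(z)+\int xf\,d\bar\nu}{f(z)+\int f\,d\bar\nu},\qquad\varphi(x)=(x-r)f(x).$$

Then $\varphi(z)+\int\varphi\,d\bar\nu=0$ and $\varphi(r)=0$. The point $r$ is a convex combination of $z$ and a point of $I$, with weight at least $1/(2\rho)$ on $z$. Hence $|r-x_0|\ge\lambda/(4\rho)-h/2$, and

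$$\tau:=\Big|\int\varphi\,d\sigma\Big|\ge(|r-x_0|-h)\delta_q\ge\frac{\lambda\delta_q}{8\rho}\ge cA_d(h).$$

Exchange $\nu_+$ and $\nu_-$ if necessary, so that $\int\varphi\,d\sigma=\tau$.

**Step 2: Short samples do not distinguish them.** Let $s=\lceil8\ell/h^2\rceil$. Let $Q_\pm$ be the law of $s$ Bernoulli rewards whose common mean is drawn from $\nu_\pm$.

Put $v=x_0(1-x_0)\ge c$. Relative to $\mathrm{Ber}(x_0)^{\otimes s}$, the law $\mathrm{Ber}(x)^{\otimes s}$ has density

$$\prod_{t\le s}\big(1+(x-x_0)(Y_t-x_0)/v\big).$$

The coefficients of $(x-x_0)^j$ in this product are orthogonal, with squared norms $\binom sjv^{-j}$. Integration against $\sigma$ removes the terms with $j\le q$. By Cauchy–Schwarz and the choice of $d_0$,

$$\mathrm{TV}(Q_+,Q_-)^2\le\sum_{j>q}\frac1{j!}\Big(\frac{sh^2}{4v}\Big)^j\le\exp\Big(\frac{e\,sh^2}{4v}-q\Big)\le T^{-8}.\tag{5}$$

**Step 3: Random instances.** For $g\le u$ and $\theta=\pm1$, build a group of *type* $\theta$ as follows, with $k'=\lfloor k_g/2\rfloor\ge k_g/3$.

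- Give $k'$ arms the mean $z$.
- Give each of $k'$ *test arms* an independent random sign with expectation $\theta p$. Draw its mean from $\nu_+$ or $\nu_-$ according to the sign.
- Give a leftover arm, if there is one, the mean $r$.

The sum $\sum_{i\in g}\varphi(\mu_i)$ has expectation $\theta k'p\tau$, and $\varphi$ varies by at most $Ch$ on $I$. By Hoeffding's inequality, the sum is within $Ch\sqrt{k'\ell}$ of its expectation except with probability $T^{-4}$. For large $C_*$, this deviation is at most $k'p\tau/2$. Since

$$R_g-r=\frac{\sum_{i\in g}\varphi(\mu_i)}{\sum_{i\in g}f(\mu_i)},$$

we then have $\theta(R_g-r)\ge\Delta:=p\tau/(6\gamma_2)$.

Under $\mathbb P_0$, groups $1,\dots,u$ independently have type $-1$, and all other arms have mean $r$. Under $\mathbb P_g$, for $g\le u$, group $g$ has type $+1$ instead.

Outside an event of probability $T^{-3}$, groups $1,\dots,u$ have gap at least $\Delta$ under $\mathbb P_0$. Outside such an event, all groups other than $g$ have gap at least $\Delta$ under $\mathbb P_g$. Averaging GR over these priors gives

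$$G\ge\Delta\Big(\sum_{g\le u}\mathbb E_0X_g-T^{-2}\Big),\qquad G\ge\Delta\big(S-\mathbb E_gX_g-T^{-2}\big).\tag{6}$$

Let $\bar N=\lfloor k_us/(12\rho)\rfloor$ and $U=\min\{T,u\bar N\}$. For $T>T_0$ we have $\bar N\ge16k_u/(\kappa h^2)$. By the hypothesis on $\beta_{\max}$, this gives $b_g\le\kappa\bar N/16$. It also gives $\Delta U\ge cA_d(h)W_u(h)$. So it suffices to prove that $G\ge\kappa\Delta U/128$.

Suppose not. Then (6) gives $\sum_{g\le u}\mathbb E_0X_g\le\kappa U/64$. We also have $\sum_{g\le u}\mathbb E_0\mathrm{FR}_g\le F$. By averaging, some $g\le u$ has both $\mathbb E_0X_g\le\kappa U/(32u)$ and $\mathbb E_0\mathrm{FR}_g\le2F/u$. Fix this $g$. It satisfies

$$\mathbb E_0X_g\le\kappa T/32,\qquad\mathbb P_0(N_{g,T}>\bar N)\le\frac{\mathbb E_0N_{g,T}}{\bar N}\le\kappa/8.\tag{7}$$

**Step 4: Fairness limits the number of closely examined arms.** Stop the experiment when the policy requests pull number $\bar N+1$ of group $g$, or after round $T$ if that comes first. Let $H$ be the number of arms of $g$ pulled more than $s$ times in the stopped experiment.

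For the analysis only, mark each pull of $g$ with probability $(1-\pi_g^*(I_t)/\pi^t(I_t))_+$. Given the instance and the past, a pull is marked with probability $\frac12\|\pi^t-\pi^*_g\|_1$. The expected number of marks under $\mathbb P_0$ is therefore at most $F/u$.

An unmarked pull of arm $i$ has conditional probability at most $\pi_g^*(i)\le\rho/k_u$. Since $\bar N\rho/k_u\le s/12$, Chernoff's bound shows that $i$ gets $s/2$ or more unmarked pulls with probability at most $2^{-s/2}$. Any other arm counted by $H$ carries at least $s/2$ marks. Hence

$$\mathbb E_0H\le\frac{2F}{us}+k_g2^{-s/2}\le\frac{Fh^2}u+\frac12.\tag{8}$$

**Step 5: Only those arms carry information.** Generate the sign and the whole reward sequence of each test arm of $g$ in advance. Modify both experiments so that the first $s$ rewards have law $Q_-$, whatever the sign. Later rewards keep their original conditional law given the sign and the first $s$ rewards. By (5), each experiment changes by at most $T^{-3}$ in total variation. By (8), the expectation of $H$ under the modified $\mathbb P_0$ is at most $2\max\{1,Fh^2/u\}$.

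Now add a test arm's sign to the transcript just before its reward number $s+1$. Until then, the sign is independent of the transcript. All other entries of the transcript have the same conditional laws in the two modified experiments. Each revealed sign contributes divergence $p\ln\frac{1+p}{1-p}\le3p^2$. By the chain rule, the total divergence is at most

$$6p^2\max\{1,Fh^2/u\}=6\kappa^2/256 .$$

By Pinsker's inequality, the original stopped experiments under $\mathbb P_0$ and $\mathbb P_g$ are within $\kappa/8+2T^{-3}\le\kappa/4$ in total variation.

**Step 6: The best group is neglected.** Let $\psi=N_{g,T}$ if $N_{g,T}\le\bar N$, and $\psi=T$ otherwise. This variable lies in $[0,T]$, is determined by the stopped experiment, and satisfies

$$N_{g,T}\le\psi\le N_{g,T}+T\,\mathbf 1\{N_{g,T}>\bar N\}.$$

Step 5 and (7) give

$$\mathbb E_gX_g\le\mathbb E_0\psi+\kappa T/4-b_g\le\kappa T\Big(\frac1{32}+\frac18+\frac14\Big)=\frac{13}{32}\kappa T .$$

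The second inequality of (6) now yields $G\ge\kappa\Delta T/2$. This contradicts $G<\kappa\Delta U/128$. ∎

### A.3 Comparing Degrees (Lemma 6)

If $h>\lambda$, then $A(h)\le\gamma_2\le Ch^3$. Otherwise, it suffices to consider an interval $I_0\subset J$ of length exactly $h$.

Choose nested intervals $I_0\subset\dots\subset I_v\subset J$ with $|I_j|=2^jh$ and $|I_v|>\lambda/2$. Let $P_j$ be the best approximation to $f$ on $I_j$ of degree at most $d$. Then $\|P_v\|_{I_v}\le2\gamma_2$ and $\|P_j-P_{j+1}\|_{I_j}\le2A_d(2^{j+1}h)$.

Apply Markov's polynomial inequality three times to each term of $P_0=P_v+\sum_{j<v}(P_j-P_{j+1})$. This gives

$$\|P_0'''\|_{I_0}\le Cd^6\Big(1+\sum_{j=1}^v\frac{A_d(2^jh)}{(2^jh)^3}\Big).$$

By Taylor's theorem, $f$ is within $A_d(h)+h^3\|P_0'''\|_{I_0}$ of a quadratic on $I_0$. ∎

### A.4 The Least Fairness Regret (Proposition 2)

We use Assouad's method. Subdividing an interval whose endpoints have different merits shows the following. For each $\varepsilon\in(0,1]$, there are $x,x'\in J$ with $|x-x'|\le\varepsilon$ and $|f(x)-f(x')|\ge c\varepsilon$.

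In each group with $k_g\ge2$ and $b_g\ge1$, use $\varepsilon=c'\min\{1,\sqrt{k_g/b_g}\}$. Pair the arms, and give each pair the means $x,x'$ in an independent, uniformly random order. Fix all other means arbitrarily. Flipping a pair preserves the group's total merit, so it changes the fair probability of the pair's first arm by at least $c\varepsilon/k_g$.

Stop at pull number $b_g$ of group $g$, which occurs by admissibility. The divergence caused by flipping a pair is at most $C\varepsilon^2$ times the expected number of pulls of that pair. Its average over pairs and orders is at most $C\varepsilon^2b_g/k_g\le1/2$ for small $c'$. The average total variation distance is therefore at most $1/2$.

By the two-point bound, at each of these $b_g$ pulls, the expected error of $\pi^t$ on the first arm of a pair is at least $c\varepsilon/k_g$ on average over pairs. Summing over pairs and pulls shows that the prior mean of $\mathrm{FR}_g$ is at least $cb_g\varepsilon$. Summing over groups proves the claim. ∎

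### A.5 Equivalence of Statements 3 and 4 of Theorem 8

Statement 4 implies Statement 3 by Taylor's theorem.

Conversely, suppose that $A(h)\le Ch\,\eta(h)$ with $\eta(h)=h^{1/2}\ln^C(e/h)$. Run the argument of Appendix A.3 with $d=2$ and second derivatives. It shows that the best quadratic on an interval of length $h$ has second derivative of absolute value at most

$$C\Big(1+\sum_j\frac{\eta(2^jh)}{2^jh}\Big)\le\frac{C\eta(h)}h.$$

So on every interval $I\subset J$, the function $f$ is within $C|I|\eta(|I|)$ of an affine function. It follows that the secant slopes of $f$ over $I$ and over any subinterval of at least half its length differ by at most $C\eta(|I|)$.

Any subinterval of $I$ can be reached by repeated halving, with at most one final partial step. Since $\sum_{j\ge0}\eta(2^{-j}h)\le C\eta(h)$, all secant slopes inside $I$ lie within $C\eta(|I|)$ of each other. Hence $f'$ exists everywhere on $J$ and varies by at most $C\eta(|I|)$ on $I$. ∎
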